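# How Much Must an Inconsistent Peer Send? Dichotomies for Self-Join-Free Views under Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peer whose data violate its primary keys has many solutions. Sending their intersection to a neighbor loses answers, while sending the whole database may cost far more than the data the neighbor asked for. We study a peer that exports one self-join-free conjunctive view, and ask when a lossless message can be polynomial in the number $N$ of tuples in the view, whatever the size of the database. For receivers with arbitrary constraints on the view, we obtain a complete dichotomy. Either a surrogate database of size $N^{O(1)}$ reproduces the values of the view in all solutions, or every encoding needs $2^{\Omega(N)}$ bits. For receivers that only import the view and answer conjunctive queries, we obtain a second dichotomy, with a different border. Its upper bound assumes that no cycle of key dependencies passes through a key with two or more non-exported variables. Its lower bound needs no such assumption, and extends to interactive randomized protocols. Both borders are decidable.

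## 1 Introduction

In a *peer data exchange system* (PDES), autonomous databases are connected by *data exchange constraints* (DECs) and trust relationships. Bertossi and Bravo (2017) give each peer a set of *solutions*, obtained by minimally repairing its data together with those received from its neighbors. A *peer consistent answer* is one that holds in all the solutions.

Such a semantics depends on what travels between peers. Bertossi and Bravo let a peer send its *core*, the intersection of its solutions. In their Appendix A.4 they describe two alternatives from Bravo (2007): sending the solutions themselves, and sending all the data and constraints. The core is cheap to send, but it loses information.

**Example 1.1.** Peer Q stores orders and customers, with keys underlined: $\mathit{Ord}(\underline{o},c)$ and $\mathit{Cust}(\underline{c},t)$. Its instance is
$$\mathit{Ord}=\{(1,\mathit{ann}),(1,\mathit{bob}),(2,\mathit{bob})\},$$
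$$\mathit{Cust}=\{(\mathit{ann},\mathit{Lima}),(\mathit{bob},\mathit{Lima}),(\mathit{bob},\mathit{Oslo})\}.$$
Peer P trusts Q and imports the town of each order:
$$\mathcal V_1(o,t):\ \exists c\,(\mathit{Ord}(\underline{o},c)\wedge \mathit{Cust}(\underline{c},t)).$$
P has depots in Lima and Oslo, and is asked for the orders that go to a town with a depot. Both orders qualify in every solution of Q. From the core, P obtains neither.

Listing the possible towns of each order also loses information. Each order can go to either town, but no solution sends order 1 to Oslo and order 2 to Lima. The orders are correlated through customers, which P does not see, and of which there may be arbitrarily many. □

In this work we ask when a peer can be as informative as if it sent all its solutions, with a message polynomial in the number $N$ of exported tuples. The sender has primary keys and exports one conjunctive view without self-joins. Our results are as follows.

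(a) If the receiver may impose arbitrary DECs on the view, two syntactic conditions settle the question for every such view. When they hold, a surrogate database of size $N^{O(1)}$ suffices. Otherwise, $2^{\Omega(N)}$ bits are needed (Theorem 4.1).

(b) If the receiver only imports the view and answers conjunctive queries, more views admit short messages. We determine exactly which, among the *wide-acyclic* views (Theorem 5.1). This class contains all views with acyclic key dependencies, and all views whose keys are single attributes. The new border depends on whether several conflicts can cooperate, by comparing their choices, to transmit a hidden value. Outside this class we prove the lower bound, but not a full classification.

(c) In the polynomial cases of both theorems, we determine when the message can also be computed in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$ (Proposition 6.1).

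The size lower bounds are unconditional and hold for every encoding.

The closest classification is that of Koutris and Wijsen (2017), for the time needed to compute consistent answers to the same class of queries. Its border differs from ours. A projection of a single table, for which consistent answering is trivial, needs exponential messages. Some views for which it is coNP-hard need only short ones.

Section 2 fixes the scenario, and Section 3 defines summaries. Sections 4 and 5 contain the dichotomies, and Section 6 treats computation. Sections 7 and 8 give related work and conclusions. Appendix A discusses the assumptions, and Appendix B contains the proofs.

## 2 The Basic Scenario

Each predicate of the sender Q has a primary key. A predicate or atom is *keyless* if its key consists of all its attributes, and *keyed* otherwise. Instances are finite and contain no nulls.

A *block* consists of the facts of one predicate that share a key value. A *repair* keeps exactly one fact from each nonempty block (Arenas et al. 1999). The keys are Q's only constraints, so its solutions are its repairs.

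**Definition 2.1.** A *view* is a query $\mathcal V(X):\exists\bar y\,(F_1\wedge\dots\wedge F_m)$ whose atoms have distinct predicates. Atoms may contain constants and repeated variables. The variables in $X$ are *exported*, and the others are *hidden*. A *match* in an instance is a valuation that sends every atom to a fact. For an instance $D$, put
$$\mathit{Ans}(D)=\{\mathcal V(r)\mid r\text{ is a repair of }D\},\qquad N=|\mathcal V(D)|.$$
$\mathit{Min}(D)$ is the set of inclusion-minimal members of $\mathit{Ans}(D)$. □

A non-key attribute that holds a hidden variable with no other occurrence can be projected away without affecting $\mathit{Ans}(D)$. We assume this has been done. The view is fixed in all asymptotic statements.

For an atom $F$, $\mathit{vars}(F)$ is its set of variables and $\mathit{key}(F)$ is the set of those in key positions. The remaining ones are its *non-key variables*. We use the following notation.

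- $Y^*$ is the closure of a set $Y$ of variables under all the dependencies $\mathit{key}(G)\to\mathit{vars}(G)$.
- $F^+$ is the closure of $\mathit{key}(F)$ under the dependencies of the atoms other than $F$.
- A *path* is a nonempty sequence of variables in which consecutive variables occur in a common atom.

We read the *send solutions* semantics as follows. The receiver takes one solution from each neighbor and computes its own solutions from them. Its peer consistent answers are those that hold for all these choices.

## 3 Summaries of a Peer's Solutions

**Definition 3.1.** A *full summary* for $\mathcal V$ maps each instance $D$ to a bit string that, together with $\mathcal V(D)$, determines $\mathit{Ans}(D)$. An *import summary* only has to determine $\mathit{Min}(D)$. The *size* of a summary at $N$ is its maximum length on instances with $|\mathcal V(D)|\le N$. □

Size $2^N$ is always achievable. The two notions describe exactly what two kinds of receiver need.

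**Proposition 3.1.** Let P trust Q more than itself. Suppose Q's predicates occur in P's DECs only through $\mathcal V$, in antecedents. Under the send solutions semantics:

(a) P's peer consistent answers depend on $D$ only through $\mathit{Ans}(D)$.

(b) If P has only import DECs and no local constraints, its peer consistent answers to conjunctive queries depend only on $\mathit{Min}(D)$.

(c) In each case there is a fixed receiver, with a fixed query, whose answers determine $\mathit{Ans}(D)$, respectively $\mathit{Min}(D)$, as its own data vary. □

Our short summaries are themselves databases with key violations. A receiver can therefore process them with its usual repair machinery.

**Definition 3.2.** $\mathcal V$ has *polynomial surrogates* if there is a view $\mathcal V'$ such that, for every $D$, some instance $D'$ with polynomially many facts in $N$ satisfies $\mathit{Ans}_{\mathcal V'}(D')=\mathit{Ans}_{\mathcal V}(D)$. *Polynomial import surrogates* are defined in the same way, with $\mathit{Min}$ in place of $\mathit{Ans}$. □

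After its constants are renamed, a surrogate is a summary of polynomial size.

## 4 The General Case

**Definition 4.1.** A variable is *determined* if it belongs to $X^*$. An atom is *determined* if all its variables are.

A *region* is a maximal set of undetermined variables connected by paths of undetermined variables. The *atoms of* a region $Q$ are those that meet it. Its *border* $\partial Q$ is the set of determined variables of these atoms. □

Every undetermined atom belongs to exactly one region, and has a key variable in it.

**Definition 4.2.** A view is *tame* if:

- **(T1)** For every atom $F$ and hidden non-key variable $z$ of $F$, every path from $z$ to an exported variable contains a variable of $\mathit{key}(F)^*$ other than $z$.
- **(T2)** For every keyed atom $F$ of a region $Q$, we have $\partial Q\subseteq F^+$. □

Condition (T1) limits the influence of one block with many alternatives. Condition (T2) limits the joint influence of many blocks that the receiver cannot name.

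**Theorem 4.1.** If a view is tame, it has polynomial surrogates. Otherwise, every full summary for it has size $2^{\Omega(N)}$. □

**Example 4.1** (Example 1.1 continued). The view $\mathcal V_1$ is tame, because $\{o\}^*$ contains all its variables. Hence all correlations between orders can be reproduced with polynomially many customers.

Omitting existential quantifiers, consider also
$$\mathcal V_2(o,k):\ \mathit{Ord}(\underline o,c)\wedge\mathit{Claim}(\underline k,c),$$
$$\mathcal V_3(t):\ \mathit{Cust}(\underline c,t),\qquad\qquad \mathcal V_4(t):\ \mathit{Cust}(\underline c,t)\wedge\mathit{Bill}(\underline c,t).$$
The path $c,k$ shows that $\mathcal V_2$ violates (T1). In $\mathcal V_3$ the region $\{c\}$ has border $\{t\}$, and $t\notin\mathit{Cust}^+$, so (T2) fails. In $\mathcal V_4$ each atom supplies the dependency that the other needs, and the view is tame. □

## 5 The Import Case

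An importing receiver only needs the minimal values of the view. This allows more compression, and makes the border harder to locate.

### 5.1 Leaks

The *reduced view* $\mathcal V^\flat$ replaces the atoms of each region $Q$ by one new keyless atom on $\partial Q$. All its variables are determined.

Suppose that several atoms each choose a name from a very large set. A variable may record whether certain atoms chose the same name. If they did, it may also record the name itself. We describe the first kind of record by a set of atoms, and the second by adding a marker $\circ$ to the set. Exported variables have few values, so they cannot record names.

**Definition 5.1.** Let $F$ be an atom of $\mathcal V^\flat$, and let $Z=\mathit{key}(F)^*$ in that view. Call an atom *inner* if its variables lie in $Z$.

A *label* is a set of at least two elements, each an inner atom or $\circ$. A *labelling for $F$* gives each variable $v$ of $\mathcal V^\flat$ a set $L(v)$ of labels such that:

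- **(L1)** No label of an exported variable contains $\circ$.
- **(L2)** The variables in $\mathit{key}(F)$ have no labels.
- **(L3)** Let $v$ be a non-key variable of an atom $G$, and let $E\in L(v)$. Take the labels of the variables in $\mathit{key}(G)$, and also $\{G,\circ\}$ if $G$ is inner. Those contained in $E\cup\{\circ\}$ form a hypergraph. All elements of $E$ must lie in one of its connected components.

The labelling *leaks* if some $w\in Z$ has a label containing $\circ$ and occurs in an atom that is not inner. □

Condition (L3) says that every atom that determines a variable must be able to compute what the variable records. For each $F$ there is a greatest labelling, obtained by repeatedly deleting labels that violate (L3). The existence of a leak is therefore decidable.

**Definition 5.2.** A view is *import-tame* if:

- **(I1)** For every undetermined atom $F$, every path from a variable of $F$ to a determined variable meets $F^+$.
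- **(I2)** No labelling for an atom of $\mathcal V^\flat$ leaks. □

### 5.2 The dichotomy

The *dependency graph* of a view has an edge from each key variable of an atom to each non-key variable of that atom. The edge is *marked* if that key contains at least two hidden variables. The view is *wide-acyclic* if no cycle contains a marked edge.

**Theorem 5.1.**

(a) If a view is not import-tame, every import summary for it has size $2^{\Omega(N)}$.

(b) If a view is import-tame and wide-acyclic, it has polynomial import surrogates. □

**Example 5.1** (Example 4.1 continued). The view $\mathcal V_3$ violates (I1). The view $\mathcal V_2$ is import-tame: a name chosen by $\mathit{Ord}$ cannot be recorded in $c$, because $\mathit{Claim}$ cannot compute it, and conversely. Thus $\mathcal V_2$ has polynomial import summaries, although its full summaries are exponential. □

**Example 5.2.** Let $\mathcal V_5(c,y,x)$ be
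$$R(\underline c,u)\wedge S(\underline c,v)\wedge T(\underline{u,v},y)\wedge R'(\underline{u,y},w)\wedge S'(\underline{v,y},w)\wedge H(\underline{w,x}).$$
Neither $R$ nor $S$ can pass a name to $w$ alone, because $R'$ and $S'$ must agree on $w$. Together they can. Give $u,v,y,w$ the labels
$$\{R,\circ\},\qquad\{S,\circ\},\qquad\{R,S\},\qquad\{R,S,\circ\}.$$
The single bit $y$ announces whether the two choices coincide. When they do, $w$ carries the common name to $H$. So $\mathcal V_5$ needs exponential import summaries.

If $T(\underline{u,v},y)$ is replaced by $T(\underline u,y)$, the comparison becomes impossible. No labelling leaks, and polynomial import summaries exist. □

Interaction does not remove the lower bound.

**Corollary 5.1.** Let $\mathcal V$ be a view that is not import-tame. There is a receiver that imports $\mathcal V$ from two senders, and a Boolean conjunctive query, whose peer consistent answer requires $2^{\Omega(N)}$ bits of communication. This holds for bounded-error randomized protocols with any number of rounds. □

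If the cost may also depend on the largest block size $b$, no acyclicity assumption is needed.

**Corollary 5.2.** A view has import summaries of size polynomial in $N+b$ if and only if it satisfies (I1). □

## 6 Computing the Summaries

The *query of a region* is the Boolean conjunction of its atoms, with the border variables replaced by constants.

Koutris and Wijsen (2017) prove the following for each self-join-free Boolean conjunctive query under primary keys. Deciding whether it holds in all repairs is in P if its attack graph has no strong cycle, and is coNP-complete otherwise. We call a region *easy* or *hard* accordingly.

**Proposition 6.1.** If all regions are easy, the surrogates of Theorems 4.1 and 5.1(b) can be computed in polynomial time. If some region is hard, no full or import summary whose size is bounded by a function of $N$ can be computed in polynomial time, unless $\mathrm P=\mathrm{NP}$. □

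**Example 6.1.** The view $\mathcal V_6(x):R(\underline{x,u},w)\wedge S(\underline{x,v},w)$ is tame, and its region is hard. It has short summaries, but they are hard to compute. □

## 7 Related Work

The three ways of transporting data are due to Bravo (2007) and Bertossi and Bravo (2017), who compare the semantics they induce. We study the cost of making the transport lossless.

Classifications for consistent query answering under primary keys mostly concern running time or definability. Examples are Koutris and Suciu (2014), Koutris and Wijsen (2017), Figueira et al. (2023) and, for combined complexity, Hannula (2026). The sets $F^+$ come from this literature. In its terms, (I1) says that no undetermined atom attacks a determined variable. Lemma B.1 adapts the exchange argument that Koutris and Wijsen use for unattacked variables.

Conditional tables (Imieliński and Lipski 1984) represent the possible values of a view in size polynomial in the *input*. World-set decompositions (Antova et al. 2007) and disjunctive databases for repairs (Molinaro et al. 2009) are other specific formats. The closest question to ours is that of Ré and Suciu (2007), who ask when a view over block-independent probabilistic tables is again such a table. Benedikt et al. (2020) study minimally informative views for distributed sources with complete data. We know of no earlier classification for arbitrary encodings measured against the *output*.

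Sunflowers (Erdős and Rado 1960) are a standard tool for shrinking packing problems (Dell and Marx 2012). Here a replacement must also avoid creating matches, and several large blocks may have to change together. Our use of matrix rank follows Mehlhorn and Schmidt (1982). The induction in Lemma B.4 is modelled on the completeness of two-tuple relations for multivalued dependencies (Sagiv et al. 1981).

## 8 Conclusions

For a self-join-free view under primary keys, the cost of transmitting its values in all solutions is either polynomial or exponential in the size of the view. Two syntactic conditions decide which. For importing receivers and wide-acyclic views there is a second dichotomy, governed by (I1) and by leaks. In every polynomial case, the message can be a small database with key violations.

The import case remains open for views that are import-tame but neither tame nor wide-acyclic. We have not treated self-joins, or several views over shared predicates.

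## Appendix A Discussion

### A.1 Larger networks

Consider a tree of peers. Suppose each relation is either stored under a primary key, or imported from a more trusted child as the view which that child exports. Imported relations have no local facts or constraints. Unfolding the imports turns each exported view into a self-join-free view over stored relations. Our theorems apply to that unfolded view, on each edge of the tree.

### A.2 On wide cycles

Wide-acyclicity is used only in Lemma B.5. That lemma finds a single block through which all matches created by certain changes must pass. With marked cycles, different changes may create matches through disjoint groups of blocks. Condition (L2), which fixes one key, does not describe that situation.

## Appendix B Proofs of Results

**Proof of Proposition 3.1.** P cannot change Q's relations, and its DECs depend on a repair $r$ only through $\mathcal V(r)$. This gives (a).

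In case (b), P has a unique solution for each choice of its neighbors' solutions. It is given by a Datalog program (Bertossi and Bravo 2017, Section 5.5), so the answers to a conjunctive query grow with $\mathcal V(r)$.

For (c), let P import the view into an empty relation $B$, and store a set $T$ in a relation $C$. The first-order query "$B\ne C$" fails in some solution iff $T\in\mathit{Ans}(D)$. The query $\exists\bar x(B(\bar x)\wedge C(\bar x))$ fails in some solution iff some member of $\mathit{Min}(D)$ is disjoint from $T$. □

### B.1 Conventions and regions

No predicate is repeated, so we may assume that different variables take disjoint sets of values.

We index the blocks of an atom $F$ by valuations of $\mathit{key}(F)$. The *options* of a block are the valuations of $\mathit{vars}(F)$ given by its facts. A fact that does not fit the atom gives the option $\bot$, and an empty block has $\bot$ as its only option. A repair chooses one option in each block. A match *uses* the blocks indexed by its key values.

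We use three elementary facts.

- **(E1)** Two matches in one repair that agree on $Y$ agree on $Y^*$.
- **(E2)** If $Y$ is disjoint from a region, so is $Y^*$.
- **(E3)** If $Y$ is closed under the dependencies of the determined atoms, each determined variable outside $Y$ is joined to $X$ by a path avoiding $Y$.

For (E3), follow a derivation from $X$ backwards. An atom that produces a variable outside $Y$ has a key variable outside $Y$.

A valuation of $\partial Q$ is *forced* if, in every repair, it extends to a match of the atoms of $Q$. Note that (T2) implies (I1).

**Lemma B.1.** Assume (I1). Every choice of options for the determined atoms extends to a repair $r^\circ$ with the following property. For each region $Q$, every joint match in $r^\circ$ of the determined atoms and the atoms of $Q$ has a forced border.

*Proof.* Regions have disjoint sets of atoms, so we can treat each region $Q$ separately. Let $\pi(r)$ be the set of restrictions of the joint matches in $r$ to their determined variables.

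Suppose a joint match $\theta$ in $r$ uses a block of an atom $F$ of $Q$, and $r'$ differs from $r$ only in that block. We claim that $\pi(r')\subseteq\pi(r)$.

Let $\mu$ be a joint match in $r'$ that uses the block. It agrees with $\theta$ on $F^+$, because by (E2) no other region contributes to $F^+$. Let $A$ be the set of variables reached from $\mathit{vars}(F)$ by paths avoiding $F^+$. By (I1), $A\subseteq Q$.

Take the values of $\theta$ on $A$, and those of $\mu$ elsewhere. This valuation equals $\theta$ on $F$ and on every atom meeting $A$. It equals $\mu$ on the remaining atoms. It is therefore a joint match in $r$, and the claim follows.

Now choose an extension $r^\circ$ with $\pi(r^\circ)$ minimal. Suppose some $\eta\in\pi(r^\circ)$ has a border that is not forced, and let $s$ be a repair witnessing this. As long as a joint match extends $\eta$, it uses a block of an atom of $Q$ on which the current repair differs from $s$. Change that block to agree with $s$. This process ends, removes $\eta$, and adds nothing to $\pi$. That contradicts minimality. □

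**Lemma B.2.** Let $\mathcal V$ be tame. There is a view $\widehat{\mathcal V}$, and for each $D$ an instance $\widehat D$, with $\mathit{Ans}_{\widehat{\mathcal V}}(\widehat D)=\mathit{Ans}_{\mathcal V}(D)$. All variables of $\widehat{\mathcal V}$ are determined, and:

**(T)** Every atom containing a hidden non-key variable of an atom $G$ has all its variables in $\mathit{key}(G)^*$.

*Proof.* For each region $Q$, add an atom $W_Q$ with key $\partial Q$ and non-key variables $Q$. Its block at $\beta$ is defined as follows.

- If $\beta$ is not forced, the options are $\bot$ and all matches in $D$ of the atoms of $Q$ that extend $\beta$.
- If $\beta$ is forced, there is one option, with fresh values on $Q$. We add the corresponding facts for the atoms of $Q$. They form new singleton blocks.

Given a repair of $D$, let each non-forced block of $W_Q$ choose a match present in that repair, or $\bot$ if there is none. This produces the same answers.

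Conversely, let $\widehat r$ be a repair of $\widehat D$. Apply Lemma B.1 to its choices for the determined atoms of $\mathcal V$, obtaining $r^\circ$. For each match $\mu$ in $\widehat r$, and each region at which its border is not forced, install in $r^\circ$ the facts of $\mu$ for that region. These facts all come from $\widehat r$, so they are compatible. Call the result $r'$.

Each such $\mu$ has a counterpart $\mu'$ in $r'$, equal to $\mu$ except on regions with forced border. So every answer in $\widehat r$ is an answer in $r'$.

Now let $\nu$ be a match in $r'$ whose border at $Q$ is not forced. By the choice of $r^\circ$, it uses an installed fact of a keyed atom $F$ of $Q$, coming from some $\mu$. By (E1) and (T2), $\nu$ agrees with $\mu'$ on $\partial Q$. Thus, at every region, the border of $\nu$ extends to a match in $\widehat r$ of $W_Q$ and the atoms of $Q$. Hence the answer of $\nu$ is an answer in $\widehat r$.

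Property (T) is clear for $G=W_Q$. Let $G$ be an original atom with a hidden non-key variable $z$, and let $Z$ be the closure of its key in $\mathcal V$. By (T1) and (E3), every determined atom containing $z$ lies within $Z$.

Any other atom containing $z$ lies within $Q\cup\partial Q$ for some region $Q$. Because of $W_Q$, it suffices to show $\partial Q\subseteq Z$. If $G$ belongs to $Q$, this follows from (T2). Otherwise $Q\cap Z=\emptyset$ by (E2). A border variable outside $Z$ would then give, by (E3), a path from $z$ through $Q$ that violates (T1). □

### B.2 Deleting options

In this subsection all variables are determined, and $m$ is the number of atoms. First replace by $\bot$ every option that occurs in no match. Each exported variable then has at most $N$ values.

**Active values.** For a repair $r$, start with the values in $\mathcal V(D)$. For $m$ rounds, add the values of the options that $r$ chooses in blocks whose key values have already been collected. Call the result $\mathit{Act}(r)$. Its size is at most a polynomial $a(N)$.

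**(E4)** Suppose $r'$ differs from $r$ only on a set $\mathcal B$ of blocks and on blocks with a key value outside $\mathit{Act}(r)$. Then $r$ and $r'$ have the same matches among those that use no block of $\mathcal B$.

To see this, list the atoms in an order of derivation from $X$. By induction, each block used by such a match has active key values, and is therefore unchanged.

**Traces.** Fix an atom $F$ and one of its blocks $b$. Put $Z=\mathit{key}(F)^*$, and define inner atoms as in Definition 5.1. An *inner match* is a match of the inner atoms.

Starting from the key values of $b$, collect values as above for $2m$ rounds, using inner atoms only. The *trace* of $r$ lists the inner blocks whose key values have been collected, together with the options that $r$ chooses in them. Traces have bounded size.

A *sunflower* is a family of traces $\tau_0,\dots,\tau_s$ such that:

- their options at $b$ are distinct and different from $\bot$;
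- any two of their sets of values have the same intersection $Y$;
- there are isomorphisms $h_j:\tau_0\to\tau_j$ that fix $Y$ pointwise and send values of each variable to values of that variable.

The values of $\tau_j$ outside $Y$ form its *petal*.

The lemma of Erdős and Rado (1960) states that more than $d!\,s^d$ distinct sets of size $d$ include $s+1$ sets with a common pairwise intersection. Only boundedly many traces have the same set of values, and there are boundedly many isomorphism types over $Y$. Hence there is a polynomial $p$ such that any $p(s)$ traces with distinct non-$\bot$ options at $b$ contain a sunflower with $s+1$ members.

A block of $\tau_0$ is *branching* if its key values lie in $Y$ and its option contains a petal value. The block $b$ is branching.

Assume that $s>\max(N,a(N))$, and that every block of an atom $G$ with $\mathit{key}(G)^*\subsetneq Z$ has at most $s$ options. Two consequences follow.

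- Petal values belong to hidden variables.
- The atom $G$ of a branching block satisfies $\mathit{key}(G)^*=Z$, since that block has more than $s$ options.

**Lemma B.3.** Under these assumptions, let $r$ have trace $\tau_0$. At least one of the following holds.

(i) Some repair with a different option at $b$ has the same answers as $r$.

(ii) $r$ has an inner match $\theta_0$ that uses $b$ and gives a petal value to a variable $w$ occurring in a non-inner atom.

*Proof.* Let $\mathcal B$ be a set of branching blocks. Say that $c'$ is *$\mathcal B$-derivable* from $c$ if there are blocks $c=c_0,\dots,c_t=c'$ of $\tau_0$ such that:

- $c_0,\dots,c_{t-1}$ are non-branching or belong to $\mathcal B$;
- each key value of $c_i$, for $i\ge1$, occurs in the option that $\tau_0$ gives to an earlier block.

Call $\mathcal B$ *tight* if it contains $b$ and its members are $\mathcal B$-derivable from one another. The set $\{b\}$ is tight. Fix a maximal tight set $\mathcal B$.

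Choose $j\ge1$ whose petal avoids $\mathit{Act}(r)$. Obtain $r'$ from $r$ by following $\tau_j$ on $\mathcal B$ and on those blocks of $\tau_j$ whose keys contain a petal value. Then $r'$ follows $\tau_j$ everywhere except on the branching blocks outside $\mathcal B$.

By tightness, an inner match in $r$ or $r'$ that uses one block of $\mathcal B$ uses them all. By (E1), each of the two repairs has at most one such match. We show that $h_j$ transforms one into the other.

*From $r$ to $r'$.* Let $\theta$ be an inner match in $r$ that uses $b$. It lies within $\tau_0$. The key of each of its branching blocks has closure $Z$, so these blocks form a tight set. This set contains $\mathcal B$, and hence equals it. Therefore $h_j\circ\theta$ is an inner match in $r'$.

*From $r'$ to $r$.* Let $\mu$ be an inner match in $r'$ that uses $b$. List its blocks in an order of derivation from $b$. They follow $\tau_j$ until a branching block $b'\notin\mathcal B$ is reached. Suppose this happens. Applying $h_j^{-1}$ shows that $b'$ is $\mathcal B$-derivable from $b$ in at most $m$ steps.

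Start with $\mathcal C=\{b'\}$. Repeatedly add any block of $\mu$ outside $\mathcal B$ whose key values occur in the options of $\mu$ on $\mathcal C$. By induction, the keys of these blocks contain only values of $\tau_0$, so $r'$ agrees with $r$ on them. They are reached from $b$ within $2m$ steps. Hence they lie in $\tau_0$, and $\mu$ follows $\tau_0$ on them.

Let $\mathcal B'$ consist of $\mathcal B$ and the branching blocks in $\mathcal C$. All its members are $\mathcal B'$-derivable from $b$.

Conversely, the key of a branching block $c\in\mathcal C$ has closure $Z$. So a derivation along $\mu$ leads from $c$ to $b$. Until it first reaches $\mathcal B$, it stays in $\mathcal C$. Thus $b$ is $\mathcal B'$-derivable from $c$. It follows that $\mathcal B'$ is tight, contrary to maximality.

So $\mu$ follows $\tau_j$ throughout, and $h_j^{-1}\circ\mu$ is an inner match in $r$.

Suppose now that (ii) fails. Corresponding inner matches then agree on all exported variables and on all variables shared with non-inner atoms. The non-inner atoms are unchanged. Hence the matches that use $\mathcal B$ give the same answers in $r$ and $r'$. The other matches coincide by (E4), so (i) holds. □

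**The deletion procedure.** Suppose that, for a suitable $s$ polynomial in $N$, every repair whose trace belongs to a sunflower can be replaced by one with a different option at $b$ and the same answers.

Process the atoms in order of increasing $|\mathit{key}(F)^*|$. At each stage, take $s$ at least as large as the block bounds already obtained.

If a block has at least $p(s)$ non-$\bot$ options, list the traces for each of these options. Pick one unmarked trace per option, find a sunflower among them, and mark its members. Repeat until all traces of some option are marked, and delete that option. Any member of a sunflower can play the role of $\tau_0$, so the deletion preserves $\mathit{Ans}$. Start again with no marks, and continue until the block has fewer than $p(s)$ non-$\bot$ options.

At the end, every block has $N^{O(1)}$ options. Keep only the blocks reached from the values in $\mathcal V(D)$ within $m$ rounds, now following all options. No other block is used by a match. The remaining instance has size $N^{O(1)}$. To represent $\bot$ by a fact, give each keyed atom an extra non-key position holding a constant, and put a different constant in that fact.

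If the replacement is only guaranteed to have a subset of the answers, the same procedure preserves $\mathit{Min}$.

### B.3 The general case

**Proof of Theorem 4.1.** Let the view be tame, and apply Lemma B.2. Alternative (ii) of Lemma B.3 is then impossible. Indeed, $w$ would be hidden and would lie in $Z\setminus\mathit{key}(F)$, so it would be a non-key variable of an inner atom. By (T), all atoms containing it would be inner. The deletion procedure therefore gives polynomial surrogates.

For the lower bound, let $k$ be even. Let $\mathcal S$ be a nonempty family of $k/2$-element subsets of $[k]$. We encode $\mathcal S$ in an instance.

Take two connected sets of variables $P$ and $I$, where $P$ is hidden, $I$ contains an exported variable, and some atom meets both. Given a list $(A_j)$ of nonempty subsets of $[k]$, define a valuation $\theta_{j,i}$ for each $i\in A_j$. Its value at $v$ records $j$ if $v\in P$, records $i$ if $v\in I$, and records nothing else.

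The instance consists of the images of all atoms under these valuations. By connectedness, its matches are exactly the $\theta_{j,i}$. We can thus identify answers with elements of $[k]$. There are three cases.

*Case 1: (T1) fails at $F$ and $z$.* Put $P=\{z\}$. Let $I$ be the connected component, outside $\mathit{key}(F)^*$, that contains the rest of a shortest offending path. Let $(A_j)$ list $\mathcal S$.

The atom $F$ has one nonempty block, whose options are the indices $j$. A repair that chooses $j$ has its answers within $A_j$. Every atom that meets $I$ has a key variable in $I$, so the facts with a fixed $j$ are consistent. Hence some repair has exactly the answers $A_j$.

*Case 2: (I1) fails at $F$.* Let $P$ be the region of $F$. Let $I$ be the component, outside $F^+$, of the offending path. It contains an exported variable by (E3).

An atom other than $F$ that meets $P$, or $I$, has a key variable in that set. So only $F$ has conflicts. It has one block for each $j$, with options $A_j$. Let the list $(A_j)$ consist of:

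- all subsets of size $k/2+1$;
- the complements of the $k/2$-element sets outside $\mathcal S$;
- $k$ copies of $[k]$.

The members of $\mathit{Ans}$ are exactly the sets that meet every $A_j$, since the last $k$ blocks allow any such set to be realized in full. None of these sets has fewer than $k/2$ elements.

*Case 3: (I1) holds, and (T2) fails at $F$.* Let $P$ be the region of $F$. Let $I$ be the component, outside $F^+$, of a border variable that is not in $F^+$. It contains an exported variable by (E3), and avoids $F$ by (I1). Let $(A_j)$ list $\mathcal S$.

This instance is consistent, and $F$ has one fact for each $j$. Add to the block of each of these facts a second fact, with fresh non-key values. By (I1), the exported variables of $F$ lie in $F^+$. So every non-key position of $F$ holds a constant or a variable with another occurrence, and the new facts occur in no match. The members of $\mathit{Ans}$ are the unions of subfamilies of $\mathcal S$.

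In all three cases, $\mathcal S$ is the set of $k/2$-element members of $\mathit{Ans}$. There are $2^{\binom{k}{k/2}}-1$ choices of $\mathcal S$, but at most $2^k$ values of $\mathcal V(D)$. Since $N\le k$, the size of a full summary is $2^{\Omega(N)}$. □

### B.4 The import case

**Proof of Theorem 5.1(a).** If (I1) fails, use Case 2 above. There, $\mathcal S$ is also the set of $k/2$-element members of $\mathit{Min}$.

Suppose instead that a labelling for $F$ leaks. It suffices to construct instances of $\mathcal V^\flat$. Indeed, a tuple $\beta$ of the atom that replaces a region can be simulated by giving every variable of the region the value $\beta$. This creates no conflicts and no additional border values.

Let the leak occur at a variable $w$, with a label $E_0\ni\circ$, in a non-inner atom $H$. Let $I$ be a component outside $Z$ that meets $H$. It contains an exported variable by (E3). Every atom that meets $I$ has a key variable in $I$.

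Take $k$ and $\mathcal S$ as before. A *state* $z$ assigns a name $z_G\in\mathcal S$ to each inner atom $G$. In a state, a label *reports* whether all its atoms have the same name. If they do, and the label contains $\circ$, it also reports that name.

For $i\in[k]$, let $\mu_{z,i}(v)$ consist of the reports of all labels in $L(v)$, together with $i$ if $v\in I$. Include the facts given by all these valuations, with one exception: omit an $H$-fact if its value of $w$ reports a name $A$ at $E_0$, and $i\notin A$.

By (L3), the non-key values of an atom $G$ are functions of its key values and, if $G$ is inner, of $z_G$. To check this, consider the hypergraph in (L3). The state is constant on the atoms of $E$ exactly when every edge reports equality and all reported names coincide. If moreover $\circ\in E$, some edge reports the name. In particular, non-inner atoms have no conflicts.

Every repair determines a state, as follows. By (L2), $F$ has only one nonempty block. Process the inner atoms in an order of derivation from $\mathit{key}(F)$. By (L3), the labels of the variables derived so far mention only atoms already processed. So the key values of the next atom $G$ are known. Choose $z_G$ to produce the option that the repair takes in that block.

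By (E1), every match in the repair agrees with $\mu_{z,i}$ on $Z$.

Each match has a single index $i$ on the connected set $I$. Call it the *color* of the answer. If $E_0$ reports $A$ in the state of the repair, the colors of the answers are exactly the elements of $A$. Otherwise, they are all of $[k]$. Every $A\in\mathcal S$ occurs, through a repair that follows the constant state $A$.

Thus a $k/2$-element set belongs to $\mathcal S$ iff it is the set of colors of a member of $\mathit{Min}$. By (L1), all answers lie in a set of $O(k)$ tuples that does not depend on $\mathcal S$. The counting argument for Theorem 4.1 applies. □

The upper bound needs two lemmas. The first shows that, without a leak, no encoding of the choices can pass many values to a non-inner atom.

**Lemma B.4.** Suppose that no labelling for an atom $F_0$ of $\mathcal V^\flat$ leaks. Let $Z=\mathit{key}(F_0)^*$, let $S$ be a nonempty set of inner atoms, and let $J$ be a finite set. Let $(\mu_z)_{z\in J^S}$ be valuations such that:

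- each exported variable takes at most $N$ values;
- each variable in $\mathit{key}(F_0)$ is constant;
- the non-key values of each atom $G$ are functions of its key values and, if $G\in S$, of $z_G$.

Then each $w\in Z$ that occurs in a non-inner atom takes at most $q(N)$ values, for a polynomial $q$ that depends only on the view.

*Proof.* Let $v$ be a variable, and let $B\subseteq C\subseteq S$. Fix the coordinates of $z$ outside $C$. Form the matrix with rows indexed by pairs $(z_{C\setminus B},a)$, columns indexed by $z_B$, and entries
$$[\mu_z(v)=a]\in\{0,1\}.$$
Call $(B,C)$ *thin for $v$* if the real rank of this matrix is polynomially bounded in $N$, however the other coordinates were fixed. The argument has boundedly many steps, so all the polynomials depend only on the view.

Start with all labels within $S\cup\{\circ\}$ that (L1) and (L2) allow. Delete labels that violate (L3), one at a time, making the edge $\{G,\circ\}$ available only for $G\in S$. We maintain two invariants, for nonempty $C\subseteq S$:

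1. If $C\cup\{\circ\}\notin L(v)$, then $(B,C)$ is thin for $v$ for some nonempty $B\subseteq C$.
2. If $|C|\ge2$ and $C\notin L(v)$, the same holds for some nonempty $B\subsetneq C$.

They hold initially. For an exported variable, the matrix of $(C,C)$ has at most $N$ nonzero rows. For a constant variable, all the matrices have rank one.

*Claim.* Assume the invariants. Suppose no label of $v$ contained in $C\cup\{\circ\}$ meets both $B$ and $(C\setminus B)\cup\{\circ\}$. Then $(B,C)$ is thin for $v$.

We use induction on $|C|$. The case $B=\emptyset$ is trivial. If $B=C$, apply invariant 1, and otherwise apply invariant 2. Either we are done, or we obtain a thin pair $(C_1,C)$ with $\emptyset\ne C_1\subsetneq C$. Put $C_2=C\setminus C_1$.

A matrix of rank $\rho$ is a linear combination of at most $\rho^2$ outer products of one of its columns with one of its rows. Apply this to the matrix of $(C_1,C)$.

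A column is a function of $(z_{C_2},a)$, with $z_{C_1}$ fixed. By induction for $(B\cap C_2,C_2)$, it has polynomial rank when rearranged as a matrix with columns indexed by $z_{B\cap C_2}$.

A row is a function of $z_{C_1}$, with $z_{C_2}$ and $a$ fixed. By induction for $(B\cap C_1,C_1)$, it has polynomial rank when rearranged with columns indexed by $z_{B\cap C_1}$.

When an outer product is rearranged with columns indexed by $z_B$, it becomes the Kronecker product of two such matrices. Summing over the $\rho^2$ terms proves the claim.

Now suppose that $E$ is deleted from $L(v)$ because of an atom $G$. Put $C=E\setminus\{\circ\}$, and consider the hypergraph of (L3) on the vertices $C\cup\{\circ\}$. It has a component $B$ that avoids $\circ$. If $\circ\notin E$, we can take $B\ne C$.

By the claim, $(B,C)$ is thin for each $u\in\mathit{key}(G)$. Also $G\notin B$, since if $G\in C$ then $\{G,\circ\}$ is an edge. Let $f$ be the function that gives $v$. Then
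$$[\mu_z(v)=a]=\sum_{\bar a\,:\,f(\bar a,z_G)=a}\ \prod_{u\in \mathit{key}(G)}[\mu_z(u)=a_u].$$
Here $z_G$ is absent, fixed, or part of the row index. So each row of the matrix for $v$ is a sum of entrywise products of rows of the matrices for the key variables. Its rank is at most the product of their ranks. The invariants are preserved.

The process ends with a labelling for $F_0$, which does not leak. Hence no label of $w$ contains $\circ$. By the claim, $(S,S)$ is thin for $w$. The rank of that matrix is the number of values of $w$. □

Now consider alternative (ii) of Lemma B.3, for the view $\mathcal V^\flat$. Put $\theta_j=h_j\circ\theta_0$. Call $v$ a *petal variable* if $\theta_0(v)\notin Y$.

Let $S$ be the set of atoms whose blocks in $\theta_0$ are branching. Call these blocks the *sources*. They include $b$. Let $J$ be the set of indices $j\ge1$ whose petals avoid $\mathit{Act}(r)$, so that $|J|\ge s-a(N)$.

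For $z\in J^S$, obtain $r_z$ from $r$ in two steps:

- for every $j\in J$, follow $\theta_j$ on its blocks whose keys contain a petal value;
- in the source of each $G\in S$, follow $\theta_{z_G}$.

The petals are disjoint, so these instructions are compatible.

**Lemma B.5.** If the view is wide-acyclic, there is $F_0\in S$ such that, for every $z$, each match in $r_z$ that uses a source uses the source of $F_0$.

*Proof.* For $G\in S$, let $P_G$ be the closure of $\mathit{key}(G)$ under the inner atoms whose keys contain at most one petal variable.

Let $\mu$ be a match in $r_z$ that uses the source of $G$. We claim that $\mu(v)\in\{\theta_j(v)\mid j\in J\}$ for all $v\in P_G$. This follows by induction. A key with at most one petal variable agrees with a single $\theta_j$. In that block, $r_z$ follows some $\theta_{j'}$ with $j'\in J$.

Consequently, $\mu$ uses the source of every $G'\in S$ with $\mathit{key}(G')\subseteq P_G$. It therefore suffices to show that the sets $P_G$ have a unique inclusion-minimal member.

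Suppose $P\ne P'$ are both minimal. Let $U$ and $U'$ be the sets of atoms in $S$ whose keys lie within $P$ and $P'$, respectively. By minimality, $U$ and $U'$ are nonempty and disjoint.

Trace a petal variable of $P$ backwards through petal key variables. This shows that it is reachable in the dependency graph from a non-key variable of an atom of $U$.

Now derive $Z$ from $P$. An atom with its key in $P$ that produces a variable outside $P$ has at least two petal variables in its key. These are hidden, so its edges are marked. Hence every variable of $Z\setminus P$ is reachable from a non-key variable of an atom of $U$, through a marked edge.

Each atom of $U'$ has a key variable in $Z\setminus P$. The same statements hold with the two sides exchanged. Going backwards alternately between $U$ and $U'$, we eventually repeat an atom. This gives a closed walk with a marked edge, and hence a cycle with a marked edge, a contradiction. □

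**Proof of Theorem 5.1(b).** Form an instance $D^\flat$ of $\mathcal V^\flat$ by filling the atom of each region with its forced borders. A repair of $D$ has at least the answers of the corresponding repair of $D^\flat$. By Lemma B.1, equality is attained for every choice on the determined atoms. So the two instances have the same $\mathit{Min}$.

Apply the deletion procedure to $D^\flat$, with $s>a(N)+q(N)$ in addition to the earlier requirements. We must show that $r$ can be replaced when alternative (ii) of Lemma B.3 holds.

Every $r_z$ differs from $r$ at $b$. If some $r_z$ has no match that uses a source, then (E4) shows that its answers are among those of $r$, as required.

Otherwise, choose for each $z$ a match $\mu_z$ in $r_z$ that uses a source. By Lemma B.5, the variables in $\mathit{key}(F_0)$ are constant across these matches. Moreover, $\mathit{key}(F_0)^*=Z$. The repairs $r_z$ differ only at the sources, so the third hypothesis of Lemma B.4 also holds. Thus $w$ takes at most $q(N)$ values.

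When $z$ is constantly $j$, however, $\theta_j$ is an inner match in $r_z$. By (E1), $\mu_z(w)=\theta_j(w)$. These are $|J|>q(N)$ distinct values, a contradiction. □

**Proof of Corollary 5.1.** In both constructions for Theorem 5.1(a), each repair yields at least $k/2$ colors. The sets of exactly $k/2$ colors that occur are the members of $\mathcal S$. In Case 2, the color of an answer is the answer itself.

Give the senders the instances for two families $\mathcal S_1$ and $\mathcal S_2$. Let the receiver store the table of colors, which does not depend on the families, and ask whether some color is imported from both senders.

The query fails in some solution iff a member of $\mathcal S_1$ is the complement of a member of $\mathcal S_2$. This is set disjointness on $\binom{k}{k/2}$ elements. On $n$ elements, that problem has bounded-error randomized communication complexity $\Omega(n)$ (Kalyanasundaram and Schnitger 1992). □

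**Proof of Corollary 5.2.** If (I1) holds, $D^\flat$ has the same $\mathit{Min}$ as $D$. Its part reachable from the values in $\mathcal V(D)$ within $m$ rounds has size polynomial in $N+b$. If (I1) fails, the instances of Case 2 have $N\le k$ and $b\le k$. □

### B.5 Computation

**Proof of Proposition 6.1.** If all regions are easy, the forced borders can be computed in polynomial time, and so can $\widehat D$ and $D^\flat$. Each block has polynomially many traces, and the proof of the sunflower lemma gives a polynomial-time algorithm. So the deletion procedure runs in polynomial time.

Suppose some region is hard. Take an instance of its query. Add one fact for each atom outside the region, according to a fixed valuation that extends the border constants.

The view now has at most one possible answer, which is a fixed tuple. The query of the region holds in all repairs iff $\emptyset\notin\mathit{Min}(D)$. With $N\le1$ there are only finitely many summaries, so this can be read from the summary and $\mathcal V(D)$ by a fixed table. Computing the summary in polynomial time would therefore put a coNP-complete problem in P. □
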